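# A sharp dimension threshold for B spline variable selection in single index models

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized B spline estimator of Li, Li and Zhang has the oracle property in fixed dimension. We determine how far its accuracy extends when the number $s$ of relevant covariates grows, in a correctly specified model with normal errors, a smooth link and covariates uniform on a ball. We treat global minimizers of the SCAD and hard thresholding criteria, using cubic splines with $N$ equally spaced knots. The total dimension is $O(s)$, the tuning parameter is separated from the noise and the signals, $N$ grows polynomially, and $s$ lies between $N+n/N^8$ and $n/N$ with logarithmic margins. The critical dimension is
$$s^*=\frac{17\pi}{84}\,\frac{n\,E\{g'(X^T\beta_0)^2\}}{\sigma^2(N+1)^2}.$$
If $\lim s/s^*<1$, the squared error of the index estimate is asymptotically the oracle error. As this limit crosses 1, the error jumps by the factor $169/85$. It remains above 1.6 times the oracle error, and it is exactly doubled when $s/s^*\to\infty$. We find the exact estimation and prediction errors for every limit of $s/s^*$ other than 1. The same results hold when the relevant variables are known.

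**Keywords** Single index model · B spline · SCAD · Oracle property · Diverging dimension · Phase transition

**Mathematics Subject Classification** Primary 62G08 · Secondary 62G20, 60G15

## 1 Introduction

In the single index model
$$Y=m(X)+\sigma\varepsilon,\qquad m(X)=g(X^T\beta_0),\qquad \|\beta_0\|=1, \tag{1}$$
the vector $\beta_0\in\mathbb R^p$ can be estimated at the parametric rate although $g$ is unknown. Powell et al. (1989), Ichimura (1993) and Härdle et al. (1993) established this with kernel methods. Wang and Yang (2009) mapped the index to $[0,1]$ by a Beta distribution function, fitted a cubic spline with equally spaced knots, and minimized the residual sum of squares over the index.

Li et al. (2017) added the penalties of Fan and Li (2001) to this criterion and obtained the oracle property for fixed $p$. Their concluding section reports good performance when $p<n$. Wang and Wang (2015) allowed a diverging number of index parameters, and Radchenko (2015) and Cheng et al. (2017) studied related spline selectors. Andresen (2014) obtained Fisher and Wilks expansions for a wavelet profile estimator when the fourth power of the total number of parameters is $o(n)$. These works give sufficient conditions for good behaviour. To our knowledge, neither the point at which the profile estimator loses its accuracy nor its error beyond that point has been determined.

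Exact errors in growing dimension are available for other procedures. Sawaya et al. (2024) estimate the link from a pilot index. Montanari and Zhou (2026) use spin glass methods for empirical risk minimization with a given activation function. The effect studied here comes from optimizing the link and the index together. It resembles the spurious structure found by projection pursuit (Bickel et al. 2018), but it appears when $p/n$ is polynomially small.

In this paper we solve the problem for global minimizers, under normal errors and the design for which the Beta transform is exact. The procedure has a discontinuous transition at an explicit multiple of $n/N^2$. For the knot numbers recommended by Wang and Yang (2009) and Li et al. (2017), this lies between about $n^{3/5}$ and $n^{2/3}$, far below $n$.

The proof reduces the criterion to a quadratic function minus the square of a Gaussian field. Random fields in a confining potential were studied by Fyodorov and Sommers (2007) and Klimovsky (2012), and we use the ground state formula of Chen and Sen (2017). The field is identified by showing that the Euler spline decorrelates fastest among cubic splines under a normal shift of any size. The infinitesimal version of this fact is the known sharp $L^2$ Bernstein inequality for splines (Babenko and Spektor 2008).

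Section 2 gives the estimator and the results, Section 3 an example, and Section 4 some concluding comments. All proofs are in the Appendix.

## 2 Method

### 2.1 Penalized B spline estimation

Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1). Let $F_p$ be the distribution function with density
$$f_p(z)\propto\{1-z^2/(p+2)\}_+^{(p-1)/2},$$
and put $U_\beta=F_p(X^T\beta)$. Let $\Gamma$ be the space of cubic splines on $[0,1]$ with $N$ equally spaced inner knots. The criterion of Li et al. (2017) is
$$\hat R(\beta)=\min_{\gamma\in\Gamma}\frac1n\sum_{i=1}^n\{Y_i-\gamma(U_{\beta,i})\}^2,\qquad Q(\beta)=\hat R(\beta)+\sum_{j<p}p_\lambda(|\beta_j|).$$
It is defined on the cap $\Theta=\{\|\beta\|=1,\ \beta_p\ge c_0\}$, where $c_0>0$ is fixed. Here $p_\lambda$ is the SCAD or the hard thresholding penalty.

Let $\mathcal A$ be the support of $\beta_0$, with $|\mathcal A|=s+1$, and let $\beta_{\min}=\min_{j\in\mathcal A}|\beta_{0j}|$. Define
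$$I_n=E\{g'(X^T\beta_0)^2\},\qquad s^*=\frac{17\pi}{84}\frac{nI_n}{\sigma^2(N+1)^2},\qquad \kappa_n=\frac{s}{s^*}.$$
We use the following conditions.

**(C1)** $X$ is uniform on the centred ball of radius $\sqrt{p+2}$. The error $\varepsilon$ is $N(0,1)$ and independent of $X$, and $\sigma>0$ is fixed. The link is $g=\gamma_0\circ F_p$ for a fixed nonconstant $\gamma_0\in C^4[0,1]$, and $\liminf\beta_{0p}>c_0$.

**(C2)** $p=O(s)$, $N\ge n^{c_1}$ for some $c_1>0$, and
$$(N+nN^{-8})\log^5n=o(s),\qquad sN\log^5n=o(n).$$

**(C3)** $\lambda^2\log n=o(\beta_{\min}^2)$ and $(1+\kappa_n)\log^7n=o(n\lambda^2)$.

Under (C1), $X$ has identity covariance, every $U_\beta$ is uniform, and $I_n$ has a positive limit. If $\beta_{\min}\asymp s^{-1/2}$, then (C2) implies (C3) for $\lambda=1/(\sqrt s\log n)$.

Throughout, $\hat\beta$ denotes either of the following:

* a global minimizer of $Q$ on $\Theta$, in which case (C3) is assumed;
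* a global minimizer of $\hat R$ among the vectors in $\Theta$ supported on $\mathcal A$.

For $p=s+1$, the second is the estimator of Wang and Yang (2009). The fitted regression function is $\hat m=\hat\gamma(U_{\hat\beta})$, where $\hat\gamma$ attains $\hat R(\hat\beta)$.

Let $V$ be the $s$-dimensional space of vectors supported on $\mathcal A$ and orthogonal to $\beta_0$, with projection $P_V$. The oracle linear term, which corresponds to known $g$ and $\mathcal A$, is
$$\tilde\delta=\frac{\sigma}{nI_n}\sum_{i=1}^n\varepsilon_i\,g'(X_i^T\beta_0)P_VX_i .$$
Its squared norm is $\{1+o_P(1)\}\sigma^2s/(nI_n)$. We call $\sigma^2s/(nI_n)$ the oracle error.

### 2.2 Main results

Let $\omega$ take the values $17\pi^2j^2/168$, $j=1,3,5,\dots$, with probabilities proportional to $j^{-8}$. The sums of $j^{-4},j^{-6},j^{-8}$ over these $j$ are $\pi^4/96$, $\pi^6/960$ and $17\pi^8/161280$. Hence $E\omega=1$ and $E\omega^2=85/84$. Put $k(x)=Ee^{-\omega x}$, so that $k''$ is a probability density on $[0,\infty)$. Define
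$$G(t)=\inf_\varphi\left(\int_0^\infty\varphi(x)k''(x)\,dx\right)\left(\int_0^t\frac{dx}{\varphi(x)}\right), \tag{2}$$
where $\varphi:[0,\infty)\to(0,\infty)$ is continuous, concave and nondecreasing.

**Proposition 1** *The function $G$ is concave and nondecreasing. It equals $t$ on $[0,84/85]$. On $(84/85,\infty)$ it is strictly concave and smaller than $t$, and*
$$G(t)=\log t+\log\log t+1+o(1),\qquad t\to\infty. \tag{3}$$
*For $\kappa>1$, the function $G(t)-t/\kappa$ has a unique maximizer $t_\kappa$. The ratio $t_\kappa/\kappa$ exceeds $3/5$, tends to $84/85$ as $\kappa\downarrow1$, and tends to $1$ as $\kappa\to\infty$.*

Define
$$\Lambda(\kappa)=\begin{cases}0,&0\le\kappa<1,\\ t_\kappa/\kappa,&1<\kappa<\infty,\\ 1,&\kappa=\infty.\end{cases}$$

**Theorem 1** (Index error) *Assume (C1), (C2) and, for the penalized estimator, (C3). If $\kappa_n\to\kappa\in[0,\infty]$ with $\kappa\ne1$, then in probability*
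$$\frac{nI_n}{\sigma^2s}\|\hat\beta-\beta_0-\tilde\delta\|^2\to\Lambda(\kappa),\qquad \frac{nI_n}{\sigma^2s}\|\hat\beta-\beta_0\|^2\to1+\Lambda(\kappa).$$
*Moreover, $\|\hat\beta_{\mathcal A^c}\|^2=o_P(s/n)$.*

**Theorem 2** (Prediction error) *Under the conditions of Theorem 1,*
$$\frac n{\sigma^2s}\int(\hat m-m)^2\,dP_X=o_P(1)+\begin{cases}1,&\kappa<1,\\ 1+\Lambda(\kappa)+G(t_\kappa),&1<\kappa<\infty,\\ \log\kappa_n+\log\log\kappa_n+3,&\kappa=\infty.\end{cases}$$

**Remark 1** At the threshold, the normalized index error jumps from $1$ to $169/85$, and the normalized prediction error jumps from $1$ to $253/85$. For $\kappa>1$, the joint normal approximation with the oracle covariance fails, since it gives the wrong limit for the squared norm. The loss persists when $\mathcal A$ is known, so it is not caused by selection mistakes.

**Remark 2** The constant in $s^*$ comes from $84/(17\pi)=(168/17)\cdot(2\pi)^{-1}$. The first factor is the squared Bernstein constant of cubic splines. The second is the limiting squared maximal slope of the Beta transform.

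## 3 An example

Take $\gamma_0(u)=u$ and $\sigma^2=1/12$, so that the signal and the noise have equal variance. Let $p=2s+1$ and
$$\beta_0=2^{-1/2}(s^{-1/2},\dots,s^{-1/2},0,\dots,0,1)^T,\qquad c_0=\tfrac12,\qquad \lambda=1/(\sqrt s\log n).$$
Choose $N=\lfloor n^{2/11}\rfloor$, the growth rate suggested by Wang and Yang (2009). Since $I_n\to1/(2\pi\sqrt3)$,
$$s^*\sim\frac{17}{14\sqrt3}\,n^{7/11}\approx0.70\,n^{7/11}.$$
The theorems give the following asymptotic values.

| Number of relevant covariates | Squared index error divided by the oracle error | Prediction error divided by $\sigma^2s/n$ |
|---|---|---|
| $s\sim n^a$, $2/11<a<7/11$ | $1$ | $1$ |
| $s\sim\kappa s^*$, $0<\kappa<1$ | $1$ | $1$ |
| $s\sim\kappa s^*$, then $\kappa\downarrow1$ | $169/85$ | $253/85$ |
| $s\sim n^a$, $7/11<a<9/11$ | $2$ | $\sim(a-7/11)\log n$ |

The loss can be avoided by using fewer knots. For $s\sim n^a$ with any $a\in(0,1)$, take $N\sim n^v$ with $(1-a)/8<v<\min\{a,(1-a)/2\}$. Then (C2) holds and $\kappa=0$, so the oracle error is attained.

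## 4 Conclusion

Under (C1)–(C3), oracle accuracy extends up to $s^*$ and no further. The number of knots must therefore be chosen with regard to the number of relevant variables.

The results concern global minimizers. They do not exclude a better local minimizer above the threshold, and they do not assert exact support recovery or coordinatewise normality below it. The critical case $\kappa=1$, other designs and nonnormal errors remain open.

## Appendix

Write $\ell=\log n$ and $M=N+1$. Put $b=168/17$ and $L^2=bM^2/(2\pi)$, so that $\kappa_n=\sigma^2sL^2/(nI_n)$. Let $\Gamma_1$ be the unit sphere of $\Gamma$ in $L^2[0,1]$. Positive constants $c,C$ may change from line to line.

We use the Slepian, Sudakov–Fernique, Borell–TIS and Dudley inequalities (Adler and Taylor 2007). The Gaussian fields in Lemmas 5 and 6 have index sets of dimension $O(s)$ and diameter at most $n^C$. Their canonical distances are at most $n^C$ times the Euclidean distance. They can therefore be restricted to nets of log-cardinality $O(s\ell)$, with expected uniform error $O(1/n)$. This gives two facts.

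**(G1)** With probability tending to one, such a centred field is bounded at every point by $C\sqrt{s\ell}$ times its standard deviation there, plus $o(1)$. If its variance is bounded, its expected supremum is $O(\sqrt{s\ell})$.

**(G2)** If the covariances of two such centred fields differ uniformly by $o(\ell^{-2})$, their expected suprema differ by $o(\sqrt{s/\ell})$.

For (G2), add independent normal variables of variance $o(\ell^{-2})$ on the net and apply Sudakov–Fernique; see also Chatterjee (2005).

### A.1 The limiting field

Let $W$ be the centred Gaussian field on $\mathbb R^q$ with covariance $k(\|x-y\|^2/2)$. Put $\mu_q(t)=E\sup_{\|x\|^2\le t}W(x)$.

**Lemma 1** *For fixed $t$, $\mu_q(t)^2/q\to G(t)$ as $q\to\infty$.*

*Proof* Theorem 1 of Chen and Sen (2017) has the following form; see also Jagannath and Tobasco (2017). Let $\Xi$ be an entire power series with nonnegative coefficients. A centred Gaussian field on the unit sphere of $\mathbb R^q$ with covariance $\Xi(x^Ty)$ has expected maximum asymptotic to
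$$\frac{\sqrt q}2\inf_\chi\left\{\Xi'(0)\chi(0)+\int_0^1\Xi''\chi+\int_0^1\frac1\chi\right\},$$
where $\chi$ is positive, continuous, concave and nonincreasing on $[0,1]$. Here $\chi(r)$ is their $L-\int_0^r\alpha$. By rotation invariance, the linear term of $\Xi$ acts as their external field. The constant term does not affect the expectation.

Apply this to $\Xi(r)=k_K(t(1-r))$, where $k_K(x)=E[e^{-\omega x};\omega\le K]$. Substitute $\varphi(x)=t\chi(1-(x\wedge t)/t)$ and optimize over the scale of $\varphi$. The squared limit is (2) with $k_K$ in place of $k$. Call it $G_K(t)$.

The omitted independent part of $W$ has expected supremum at most $(qtE[\omega;\omega>K])^{1/2}$, by Sudakov–Fernique. Also,
$$\int\varphi k''=E\Big[\omega\int_0^\infty\varphi(x/\omega)e^{-x}dx\Big],$$
and the inner integral is nonincreasing in $\omega$. Thus $E[\omega;\omega\le K]\,G\le G_K\le G$. Letting $K\to\infty$ proves the claim for the sphere $\|x\|^2=t$.

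The map $x\mapsto(x,\sqrt{t-\|x\|^2})$ sends the ball into the sphere of the next dimension without reducing distances. Sudakov–Fernique now gives the claim for the ball. □

**Lemma 2** *Let $q,t\to\infty$ with $\log t=o(q)$, and put $A=\log t+\log\log t+1$. Then $\mu_q(t)^2/q=A+o(1)$. The upper bound holds for every centred Gaussian field on $\{\|x\|^2\le t\}$ with unit variance and increment variance at most $\|x-y\|^2$.*

*Proof* Fix a real number $a$, put $u^2=q(A+a)$, and let $\xi$ be standard normal in $\mathbb R^{q+1}$. Stirling's formula gives
$$P(\|\xi\|>u)=(te^a)^{-q/2}e^{o(q)}.$$
For fixed $r\in(0,1)$, the cap $C_r=\{v:\|v\|=1,\ v_{q+1}\ge\sqrt{1-r^2}\}$ has normalized measure $r^qe^{o(q)}$. Write $v(x)=(x,\sqrt{1-\|x\|^2})$.

By Borell–TIS, it suffices to show that the probability that the supremum exceeds $u$ tends to 0 for $a>0$ and to 1 for $a<0$.

*Upper bound.* The ball can be covered by $Cq^{5/2}(\sqrt t/r)^q$ balls of radius $r$ (Rogers 1963). We have $v(x)^Tv(y)\le1-\|x-y\|^2/2$. By Slepian's inequality, the exceedance probability on each small ball is therefore at most $P(\sup_{v\in C_r}\xi^Tv>u)$.

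Fix $r'\in(r,1)$. If $\xi/\|\xi\|\notin C_{r'}$, this supremum is at most $\rho\|\xi\|$ for a constant $\rho<1$. The union bound is thus at most
$$(r'/r)^qe^{-aq/2+o(q)}+t^{-q\{\rho^{-2}-1-o(1)\}/2}.$$
For $a>0$ and $r'$ close to $r$, this tends to zero.

*Lower bound.* We combine the double sum method of Pickands (1969) with random ball carving, a device from the theory of metric partitions. Let $a<0$ and $P_R=P(\sup_{\|x\|\le R}W>u)$. Fix a small $\eta>0$. For sufficiently small fixed $r$,
$$k(\|x-y\|^2/2)\le v((1-\eta)x)^Tv((1-\eta)y)\qquad(\|x\|,\|y\|\le r).$$
Slepian's inequality gives
$$P_r\ge\{(1-\eta)r\}^q(te^a)^{-q/2}e^{o(q)}. \tag{4}$$

Given radii $R_1>R_0$ and a gap $d$, let $J=\lfloor\{(R_1-R_0)/(R_0+d)\}^q\rfloor$ and suppose $J\ge2$. Draw $x_1,\dots,x_J$ independently and uniformly from the ball of radius $R_1-R_0$. Let $D_j$ consist of the points within $R_0$ of $x_j$ and at distance at least $R_0+d$ from every other centre. These sets are at mutual distance at least $d$.

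Given $W$ and $x_j$, a maximizer of $W$ on the ball of radius $R_0$ about $x_j$ belongs to $D_j$ with probability at least $(1-1/J)^{J-1}\ge1/e$. By stationarity, some deterministic choice of the centres therefore satisfies
$$\sum_jP\Big(\sup_{D_j}W>u\Big)\ge JP_{R_0}/e. \tag{5}$$

First take $(R_1,R_0,d)=(A^2,r,\eta r)$, so that $J=t^{o(q)}$. The expected supremum on each nonempty $D_j$ is at most $r\sqrt q$. Apply Borell–TIS to $W(x)+W(y)$ on $D_i\times D_j$. The probability of an exceedance on both sets is at most
$$\exp\left\{-\frac{(u-r\sqrt q)^2}{1+k(d^2/2)}\right\}\le t^{-(1+c)q/2}.$$
Bonferroni's inequality, (4) and (5) yield
$$P_{A^2}\ge\Big(A^2\frac{1-\eta}{1+\eta}\Big)^q(te^a)^{-q/2}e^{o(q)}.$$

Next take $(R_1,R_0,d)=(\sqrt t,A^2,A)$. The sum in (5) is now at least $\{(1-\eta)/(1+\eta)\}^qe^{-aq/2+o(q)}$, which tends to infinity for small $\eta$. Covariances between different sets are at most $\vartheta=k(A^2/2)=o(1/A)$.

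Let $W_j$ be independent copies of $W$, and let $\xi_0$ be an independent standard normal variable. The field equal to $\sqrt{1-\vartheta}\,W_j+\sqrt\vartheta\,\xi_0$ on $D_j$ has unit variance and covariances at least those of $W$. Its supremum exceeds $\sqrt{1-\vartheta}\,u-1$ with probability tending to one. By Slepian's inequality, so does that of $W$. Since $\vartheta u^2=o(q)$ and $a<0$ is arbitrary, the proof is complete. □

*Proof of Proposition 1* By (2), $G$ is an infimum of concave nondecreasing functions. Taking $\varphi=1$ gives $G(t)\le t$, so $G$ is 1-Lipschitz. Lemmas 1 and 2, with $q$ growing sufficiently fast along any sequence $t\to\infty$, give (3).

Put $t_0=1/k''(0)=84/85$. If $0<t\le t_0$, then $k''\le1/t$, so $\int\varphi k''\ge t^{-1}\int_0^t\varphi$. The Cauchy–Schwarz inequality gives $G(t)\ge t$. If $t>t_0$, choose $x_0\in(0,t)$ with $tk''>1$ on $[0,x_0]$. Then $\varphi=1-\eta(x_0-x)_+$ gives $G(t)<t$ for small $\eta>0$.

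We next show that (2) has a minimizer. By scaling,
$$2\sqrt{G(t)}=\inf_\varphi\Big\{\int\varphi k''+\int_0^t1/\varphi\Big\},$$
and we may take $\varphi$ constant beyond $t$. A minimizing sequence is then bounded. Helly's theorem and Fatou's lemma give a minimizer if $\varphi(0)=0$ is allowed. Allowing this does not change the infimum, since a small constant can be added to $\varphi$.

Suppose that $\varphi(0)=0$. Then $\varphi$ is not linear near zero, because $1/\varphi$ is integrable. Replace it on a short interval $[0,x_0]$ by its tangent $\bar\varphi$ at $x_0$. The functional changes by
$$\int_0^{x_0}(\bar\varphi-\varphi)\{k''-1/(\varphi\bar\varphi)\}<0,$$
a contradiction. So $\varphi(0)>0$.

Normalize the minimizer by $\int\varphi k''=1$. Then $H(y)=\int_0^y1/\varphi$ is a concave majorant of $G$ that touches it at $t$. If $G$ were affine near some $t>t_0$, then $H=G$ near $t$, and $\varphi$ would be optimal for all $y$ near $t$. Perturbing $\varphi$ by a constant gives $\int_0^y1/\varphi=\int_0^y1/\varphi^2$ for these $y$. Hence $\varphi=1$ near $t$. By monotonicity, the same identity forces $\varphi=1$ on $[0,t]$, which contradicts $G(t)<t$. This proves strict concavity.

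It follows that $t_\kappa$ exists, is unique, is at least $t_0$, and tends to $t_0$ as $\kappa\downarrow1$. The majorant $H$ shows that $1/\varphi(t)$ is a supergradient of $G$ at $t$. Concavity of $\varphi$ gives
$$1\ge\frac{\varphi(t)}t\int(x\wedge t)k''(x)\,dx=\frac{\varphi(t)\{1-k(t)\}}t .$$
Taking limits from the right, we get $tG'(t+)\ge1-k(t)$. Since $G'(t_\kappa+)\le1/\kappa$,
$$t_\kappa/\kappa\ge1-k(t_0)\ge1-e^{-\pi^2/10}>3/5.$$

Finally, (3) gives
$$G(\kappa y)-G(\kappa)-y\to\log y-y\qquad(\kappa\to\infty), \tag{6}$$
locally uniformly in $y>0$. These functions are concave, so their maximizers tend to 1. □

### A.2 Correlations of splines

Let $Z_1,Z_2$ be the projections of $X$ on two orthonormal vectors. They are distributed as two coordinates of a uniform point on the sphere of radius $\sqrt{p+2}$ in $\mathbb R^{p+2}$. They are uniformly sub-Gaussian, and their joint law is within $O(1/p)$ of the standard normal law in total variation (Diaconis and Freedman 1987). The functions $f_p$, $f_p'$, $zf_p(z)$, $g'$ and $g''$ are uniformly bounded.

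For unit vectors $\beta,\bar\beta$ at angle $\theta$, put $K_\gamma(\theta)=E\gamma(U_\beta)\gamma(U_{\bar\beta})$.

**Lemma 3**

(i) *For fixed $T$, $K_\gamma(\theta)\ge k(L^2\theta^2/2)-o(1)$, uniformly in $\gamma\in\Gamma_1$ and $L\theta\le T$.*

(ii) *Uniformly in $\gamma\in\Gamma_1$ and $\theta$, $1-K_\gamma(\theta)\le\{1+o(1)\}L^2\theta^2/2$.*

(iii) *Some $\gamma^*\in\Gamma_1$ satisfies $K_{\gamma^*}(\theta)=k(L^2\theta^2/2)+o(\ell^{-2})$, uniformly in $\theta\le C\sqrt{s\ell/n}$.*

*Proof* Let $B$ be the centred cardinal cubic B spline. Put $H_\tau f(x)=Ef(x+\tau\xi)$, where $\xi\sim N(0,1)$.

*Step 1: an inequality on the line.* We show that every finite sum $f=\sum c_jB(\cdot-j)$ satisfies
$$\int fH_\tau f\ge k(b\tau^2/2)\int f^2. \tag{7}$$
The spectral density $|\hat f(w)|^2$ is $w^{-8}$ times an even $2\pi$-periodic function. For $y\in(0,1)$, that function is constant on the frequencies $\pi(j\pm y)$, $j=1,3,\dots$. It therefore suffices to bound below the average of $\exp\{-\tau^2\pi^2(j\pm y)^2/2\}$ with weights $(j\pm y)^{-8}$.

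Put $T_r(x)=(1-x)^{-r}+(1+x)^{-r}$. The power series show that $T_6\le T_8$ and that $T_8$ increases on $[0,1)$. Within the pair indexed by $j$, the weighted mean of $(j\pm y)^2$ is $j^2T_6(y/j)/T_8(y/j)\le j^2$. By Jensen's inequality, the average over this pair is at least $e^{-\tau^2\pi^2j^2/2}$.

The pair has total weight $j^{-8}T_8(y/j)$. Both $T_8(y/j)$ and $e^{-\tau^2\pi^2j^2/2}$ are nonincreasing in $j$. Chebyshev's association inequality now gives (7).

*Step 2: linearization.* Extend $\gamma\in\Gamma_1$ to the line through its expansion in $B(Mu-j)$, $-1\le j\le M+1$. On each knot interval, the norm of the four relevant coefficients is equivalent to that of the rescaled polynomial piece. This gives the usual local inverse inequalities. In particular, $\|\gamma\|_\infty\le CM^{1/2}$ and $\|\gamma'\|_\infty\le CM^{3/2}$.

Taylor's formula gives
$$F_p(Z_1\cos\theta+Z_2\sin\theta)=F_p(Z_1)+\theta f_p(Z_1)Z_2+O\{\theta^2(1+Z_1^2+Z_2^2)\}.$$
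Put $\psi=f_p\circ F_p^{-1}$. Replacing $Z_2$ by an independent $\xi$, we obtain
$$K_\gamma(\theta)=\int_0^1\gamma(u)E\gamma(u+\theta\psi(u)\xi)\,du+O(M/p+\|\gamma'\|_\infty\theta^2). \tag{8}$$

*Step 3: proof of (i).* The remainder in (8) is $o(1)$. Put $f(x)=M^{-1/2}\gamma(x/M)$ and $\tau(x)=M\theta\psi(x/M)$. The main term is $\int_0^Mf(x)H_{\tau(x)}f(x)\,dx$. We have $\tau(x)\le\tau_*:=M\theta f_p(0)\le C$ and $b\tau_*^2=L^2\theta^2+o(1)$. Also, $\psi^2$ is uniformly Lipschitz and vanishes at 0 and 1.

Fix an integer $J$. By averaging, there are integers $0=x_0<\dots<x_J=M$ with $|x_i-iM/J|\le M/(3J)$ and
$$\int f(x)^2e^{-|x-x_i|}dx\le CJ/M\qquad(0<i<J). \tag{9}$$
On $D_i=[x_{i-1},x_i]$, replace $\tau(x)$ by a constant $\tau_i\le\tau_*$ within $CJ^{-1/2}$ of it, taking $\tau_1=\tau_J=0$. The inverse inequality
$$\int\sup_{|y-x|\le R}f'(y)^2\,dx\le C(1+R)$$
shows that this changes the main term by $O(J^{-1/2})$. Each of the two end blocks now contributes $\int_{D_i}f^2$.

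For the other blocks, let $f_i$ retain the terms of $f$ supported in $D_i$. By (9), $\|f1_{D_i}-f_i\|_2=o(1)$, and
$$\|1_{D_i}H_{\tau_i}(f1_{D_i^c})\|_2^2\le\int_{D_i^c}f(y)^2P\{\tau_*|\xi|\ge\operatorname{dist}(y,D_i)\}\,dy=o(1).$$
By (7), such a block contributes at least $k(b\tau_*^2/2)\int_{D_i}f^2-o(1)$. Sum over the blocks, let $n\to\infty$, and then let $J\to\infty$.

*Step 4: proof of (ii).* Consider the $L^2$-valued curve $h(\theta)=\gamma(F_p(Z_1\cos\theta+Z_2\sin\theta))$. By rotation invariance it has constant speed $\nu$. The inverse inequalities and $E(Z_2^4\mid Z_1)\le C$ give $\|h''\|_2\le CL^2$. Therefore
$$\nu\theta-CL^2\theta^2\le\|h(\theta)-h(0)\|_2\le\nu\theta.$$
At $\theta=y/L$, part (i) bounds the middle term by $y+o(1)$. Hence $\nu/L\le1+Cy+o(1)$ for every fixed $y>0$. This proves (ii).

*Step 5: proof of (iii).* Let $\mathcal E$ be the Euler spline $\sum_j(-1)^jB(\cdot-j)$, scaled to have mean square one. Its Fourier series is
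$$\mathcal E(x)=\sqrt2\sum_{j=1,3,\dots}a_j\cos(\pi jx),\qquad a_j\propto j^{-4},\qquad \sum a_j^2=1.$$
Put $w=\ell^{-2}$ and $D=[1/2-w,1/2+w]$. Define $\gamma^*$ by retaining the terms of $\mathcal E(Mu)$ supported in $D$ and normalizing. Then $\|\gamma^*\|_\infty\le Cw^{-1/2}$ and $\|(\gamma^*)'\|_\infty\le CMw^{-1/2}$. By (C2), the remainder in (8) is $o(\ell^{-2})$.

We make four replacements in the main term.

1. Replace $\psi$ by $(2\pi)^{-1/2}$. The total variation distance between the two normal laws bounds the error by $O(w^2+1/p)$.
2. Replace $\gamma^*$ by $(2w)^{-1/2}\mathcal E(Mu)1_D(u)$. The error is $O((wM)^{-1/2})$.
3. Remove the indicator from the shifted factor. The error is $O(\theta/w)$.
4. Replace the average over $D$ by the average over a period. The error is $O(1/(wM))$.

Each error is $o(\ell^{-2})$. The result is $\sum a_j^2\exp(-\pi j^2M^2\theta^2/4)=k(L^2\theta^2/2)$. □

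### A.3 Reduction of the criterion

Put $e_n=\sqrt{Ms\ell/n}$, which is $o(\ell^{-2})$. Define
$$\Delta_\beta=g(X^T\beta)-g(X^T\beta_0),\qquad d_v=g'(X^T\beta_0)X^Tv\quad(v\perp\beta_0).$$
Let $\mathcal F$ consist of the functions $\gamma(U_\beta)$, $d_v$ and $\Delta_\beta/(\|\beta-\beta_0\|+1/n)$, with $\gamma\in\Gamma_1$ and $\|\beta\|=\|v\|=1$.

**Lemma 4** *With probability tending to one,*
$$\sup_{f,h\in\mathcal F}\Big|\frac1n\sum_if(X_i)h(X_i)-Efh\Big|\le Ce_n. \tag{10}$$

*Proof* The class has an $n^{-2}$-net in the supremum norm with log-cardinality $O(s\ell)$. A product of two spline members is bounded by $CM$ and has variance at most $CM$. The remaining members are uniformly sub-Gaussian, so every other product has sub-exponential norm at most $C\sqrt M$. Apply Bernstein's inequality and a union bound. □

From now on we condition on a design satisfying (10). All bounds are uniform over such designs. We identify a function with its vector of sample values and write $|\cdot|$ for the norm of $\mathbb R^n$.

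Let $\Pi_\beta$ be the projection on $\{\gamma(U_\beta):\gamma\in\Gamma\}$, and let $\Pi_\beta^\perp$ be its complement. By (10), $\Pi_\beta$ is $n^C$-Lipschitz in $\beta$, and for every $z\in\mathbb R^n$,
$$|\Pi_\beta z|=\{1+O(e_n)\}\sup_{\gamma\in\Gamma_1}n^{-1/2}\langle z,\gamma(U_\beta)\rangle. \tag{11}$$

Let $\Pi_0$ be the projection on $\{d_v:v\in V\}$, and let $\varepsilon^\dagger$ be an independent copy of the error vector. Then
$$\varepsilon^\circ=\varepsilon-\Pi_0\varepsilon+\Pi_0\varepsilon^\dagger$$
is standard normal and independent of $\tilde\delta$. For $v,x\perp\beta_0$, define
$$\beta(v)=v+\sqrt{1-\|v\|^2}\,\beta_0,\qquad S(x)=|\Pi_{\beta(x/L)}\varepsilon^\circ|,\qquad\tilde x=L\tilde\delta.$$
Finally, let $r_n=C_0\sqrt{s\ell/n}$ and $\varrho_n=C_0r_n^2/\lambda$, where $C_0$ is any sufficiently large constant. For the estimator with known support, take $\varrho_n=0$. By (C3),
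$$\varrho_n^2=o\big(s^2/\{n(1+\kappa_n)\ell^5\}\big). \tag{12}$$

**Lemma 5** *With probability tending to one, $\hat\beta=\beta(\hat v)$ with $\|\hat v\|\le r_n$ and $\|\hat v_{\mathcal A^c}\|_1\le\varrho_n$. Uniformly over all $v$ satisfying these bounds,*
$$\frac{n\hat R(\beta(v))}{\sigma^2s}=C_n+\frac{\|Lv-\tilde x\|^2}{\kappa_n}-\frac{S(Lv)^2}s+o_P(1), \tag{13}$$
*where $C_n$ does not depend on $v$. Also, $\|\tilde x\|^2/\kappa_n\to1$ in probability, and*
$$\hat R(\hat\beta)\le\min_{v\in V,\ \|v\|\le r_n}\hat R(\beta(v))+o_P(s/n). \tag{14}$$

*Proof* We first show that
$$\inf_{\gamma\in L^2}\|m-\gamma(U_\beta)\|_2\ge c\|\beta-\beta_0\|\qquad(\beta\in\Theta). \tag{15}$$
Write $m=g(Z_1\cos\theta+Z_2\sin\theta)$ with $Z_1=X^T\beta$. On $\Theta$, the angle $\theta$ is bounded away from $\pi$. For small $\theta$, (15) follows from the $L^2$ expansion $m=g(Z_1)+\theta g'(Z_1)Z_2+O(\theta^2)$ and from $E(Z_2\mid Z_1)=0$. For the remaining angles, we may restrict to $|\gamma|\le\|\gamma_0\|_\infty$ and pass to the normal limit. There the Hermite expansion bounds the squared infimum below by $\sin^2\theta\operatorname{Var}\gamma_0(U_{\beta_0})$.

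Spline approximation (de Boor 1978) gives $\gamma_N\in\Gamma$ with $\|\gamma_N-\gamma_0\|_\infty\le CN^{-4}$. Since $m=\gamma_0(U_\beta)-\Delta_\beta$,
$$|\Pi_\beta^\perp(m+\Delta_\beta)|^2\le CnN^{-8}=o(s/\ell^5). \tag{16}$$
By (10), (15) and (16), $|\Pi_\beta^\perp m|^2\ge cn\|\beta-\beta_0\|^2-o(s)$. We also have the identity
$$n\hat R(\beta)-\sigma^2|\varepsilon|^2=|\Pi_\beta^\perp m|^2+2\sigma\langle\varepsilon,\Pi_\beta^\perp m\rangle-\sigma^2|\Pi_\beta\varepsilon|^2. \tag{17}$$
Using (G1) and (11), we get, with probability tending to one,
$$\hat R(\beta)-\hat R(\beta_0)\ge c\|\beta-\beta_0\|^2-Cs\ell/n\qquad(\beta\in\Theta).$$

Both penalties are nondecreasing, at most $C\lambda^2$, constant beyond $C\lambda$, and at least $\lambda\min(x,\lambda)$ at $x$. At most $4\|\beta-\beta_0\|^2/\beta_{\min}^2$ active coordinates can have $|\beta_j|<C\lambda$. So the penalty on the active coordinates differs from its value at $\beta_0$ by $o(\|\beta-\beta_0\|^2/\ell)$. Comparison with $\beta_0$ now gives $\|\hat v\|\le r_n$ and
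$$\sum_{j\notin\mathcal A}\lambda\min(|\hat v_j|,\lambda)\le Cs\ell/n.$$
The coordinates exceeding $\lambda$ in absolute value have absolute sum at most $\|\hat v\|^2/\lambda$. This proves the bound on $\|\hat v_{\mathcal A^c}\|_1$. The active penalty varies by $o(s/n)$ on $\|v\|\le r_n$, which proves (14).

Now let $\beta=\beta(v)$ with $\|v\|\le r_n$, and let $w\perp\beta_0$ be a unit vector. In $L^2$, the function $d_w$ is within $Cr_n$ of $g'(X^T\beta)X^T\{w-(w^T\beta)\beta\}$. The latter has conditional mean zero given $U_\beta$. By (10),
$$|\Pi_\beta d_w|\le C\sqrt n\,e_n,\qquad\|\Pi_\beta\Pi_0\|_{\rm op}\le Ce_n. \tag{18}$$
Taylor's formula gives $\|\Delta_\beta-d_v\|_2\le Cr_n^2$, so (10) gives $|\Delta_\beta-d_v|^2\le Cs\ell e_n$. Together with (16) and (18), this yields
$$|\Pi_\beta^\perp m+d_v|^2=o(s/\ell).$$
Also, $|d_v|^2=n\{I_n+O(e_n+1/p)\}\|v\|^2$. Using (G1), (18) and $|\varepsilon-\varepsilon^\circ|=O_P(\sqrt s)$, we obtain, uniformly in $v$,
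$$\begin{aligned}|\Pi_\beta^\perp m|^2&=nI_n\|v\|^2+o(s),\\ \langle\varepsilon,\Pi_\beta^\perp m\rangle&=-\langle\varepsilon,d_v\rangle+o_P(s),\\ |\Pi_\beta\varepsilon|^2&=S(Lv)^2+o_P(s).\end{aligned} \tag{19}$$
The inactive coordinates contribute $O_P(\sqrt{n\ell}\,\varrho_n)=o_P(s)$ to $\langle\varepsilon,d_v\rangle$. The active ones contribute $nI_n\tilde\delta^Tv/\sigma$. Completing the square in (17) proves (13).

Given the design, $\tilde\delta$ is centred normal on $V$, with all covariance eigenvalues equal to $\{1+o(1)\}\sigma^2/(nI_n)$. Hence $\|\tilde x\|^2/\kappa_n\to1$. □

**Lemma 6** *Let $D\subset\{x\perp\beta_0:\|x\|\le Lr_n\}$ be a ball of squared radius $t$ in an affine subspace of dimension $q\in\{s-1,s\}$. For fixed $\eta\in(0,1)$ and large $n$, uniformly in $D$,*
$$P\Big\{\Big|\sup_DS^2/s-G(t)\Big|>\eta\Big\}\le2e^{-c\eta^2s/\ell}. \tag{20}$$
*If $h_n=o(1/\ell)$, then $S(x)^2-S(y)^2=o_P(s)$, uniformly over $\|x\|,\|y\|\le Lr_n$ with $\|x-y\|\le h_n$.*

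*Proof* Put $W_n(x,\gamma)=n^{-1/2}\langle\varepsilon^\circ,\gamma(U_{\beta(x/L)})\rangle$. All expected suprema below are $O(\sqrt{s\ell})$. An error of $o(\sqrt{s/\ell})$ therefore changes their squares by $o(s)$.

The set $\Gamma_1$ has a polynomially fine net of log-cardinality $O(M\ell)=o(s/\ell)$. By Borell–TIS and (11),
$$E\sup_DS=\sup_{\gamma\in\Gamma_1}E\sup_DW_n(\cdot,\gamma)+o(\sqrt{s/\ell}).$$
By (10) and (G2), we may replace $W_n(\cdot,\gamma)$ by the centred field with covariance $K_\gamma(\theta_{xy})$. Here $\theta_{xy}$ is the angle between $\beta(x/L)$ and $\beta(y/L)$, so $L\theta_{xy}=\{1+O(r_n^2)\}\|x-y\|$.

It suffices to consider subsequences on which $t$ has a limit in $[0,\infty]$. On each of them, Lemmas 1 and 2 and (3) give $\mu_q(t)^2/s=G(t)+o(1)$. Lemma 3(iii), the bound $x|k'(x)|\le1$ and (G2) then give $(E\sup_DS)^2/s\ge G(t)-o(1)$.

If $t$ is bounded, Lemma 3(i), (ii) and $k'(0)=-1$ give, uniformly,
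$$1-K_\gamma(\theta_{xy})\le\{1+o(1)\}\{1-k(\|x-y\|^2/2)\}.$$
The matching upper bound follows from Sudakov–Fernique. If $t\to\infty$, it follows from Lemma 3(ii) and the upper bound in Lemma 2. Since $\sup_DS$ is a 1-Lipschitz function of $\varepsilon^\circ$, Gaussian concentration proves (20).

For the last assertion, $W_n(x,\gamma)-W_n(y,\gamma)$ has variance at most $C(h_n^2+e_n)=o(\ell^{-2})$. Apply (G1) and (11). □

### A.4 Proofs of the theorems

*Proof of Theorem 1* We condition also on $\tilde\delta$, which is independent of $S$. Put
$$\Psi_n=\max_{t\ge0}\{G(t)-t/\kappa_n\},$$
and let $t_n$ be a maximizer. By (3), $t_n/(2\kappa_n)\le G(t_n)-G(t_n/2)\le C$. Thus, with probability tending to one, Lemma 6 applies to the ball in $V$ with centre $\tilde x$ and squared radius $t_n$. Writing $\hat x=L\hat v$, we obtain from (13) and (14)
$$\|\hat x-\tilde x\|^2/\kappa_n-S(\hat x)^2/s\le-\Psi_n+o_P(1). \tag{21}$$

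Decompose $\hat x-\tilde x=y+z$, where $z$ is its projection on $V\cap\tilde x^\perp$. Put $\hat t=\|z\|^2$. The vector $y$ is the sum of a multiple of $\tilde x$ and $L\hat v_{\mathcal A^c}$.

By Maurey's sampling argument (Pisier 1981), the set $\{w:\|w\|_1\le\varrho_n\}$ has a Euclidean $\varrho_n/\sqrt J$-net with at most $(2p+1)^J$ points. Take $J=\lfloor s/\ell^3\rfloor$. By (12), the mesh is $o(r_n)$, and $L\varrho_n/\sqrt J=o(1/\ell)$. Discretize the coordinate of $y$ along $\tilde x$ with mesh $1/n$, and round $\|z\|$ upwards with the same mesh.

This produces $\exp\{O(s/\ell^2)\}$ balls parallel to $V\cap\tilde x^\perp$, none of which depends on $\varepsilon^\circ$. One of them is within $o(1/\ell)$ of $\hat x$ and has squared radius $\hat t+o(1)$. Apply Lemma 6 with a larger $C_0$, and take a union bound in (20). This gives
$$S(\hat x)^2/s\le G(\hat t)+o_P(1). \tag{22}$$
Combining (21) and (22),
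$$\frac{\|y\|^2}{\kappa_n}+\Big\{\Psi_n-G(\hat t)+\frac{\hat t}{\kappa_n}\Big\}\le o_P(1).$$
Both terms are nonnegative, so both are $o_P(1)$. Returning to (21), we also get
$$S(\hat x)^2/s=G(\hat t)+o_P(1). \tag{23}$$

There are three cases.

* If $\kappa<1$, then $\Psi_n=0$ for large $n$, and $G(t)\le t$ gives $\hat t/\kappa_n\to0$.
* If $1<\kappa<\infty$, concavity and uniqueness of the maximizer give $\hat t\to t_\kappa$.
* If $\kappa=\infty$, concavity and (6) give $\hat t/\kappa_n\to1$.

In each case $\hat t/\kappa_n\to\Lambda(\kappa)$ in probability. By orthogonality,
$$\|\hat x-\tilde x\|^2=\|y\|^2+\hat t,\qquad\|\hat x\|^2=\|\tilde x+y\|^2+\hat t,\qquad L\|\hat\beta_{\mathcal A^c}\|\le\|y\|.$$
Finally, $\hat\beta-\beta_0=\hat v+O(\|\hat v\|^2)$ and $L^2/\kappa_n=nI_n/(\sigma^2s)$. All three assertions follow. □

*Proof of Theorem 2* At the sample points, $\hat m-m=\sigma\Pi_{\hat\beta}\varepsilon-\Pi_{\hat\beta}^\perp m$, and the two terms are orthogonal. By (19), (23) and Theorem 1,
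$$|\hat m-m|^2/(\sigma^2s)=1+\Lambda(\kappa)+G(\hat t)+o_P(1).$$
To pass to the population norm, write
$$\hat m-m=\Delta_{\hat\beta}+(\hat\gamma-\gamma_N)(U_{\hat\beta})+(\gamma_N-\gamma_0)(U_{\hat\beta}).$$
By (10) and the preceding bound, the first two terms have empirical and population $L^2$ norms $O_P(r_n)$. The third is uniformly $O(N^{-4})$. Applying (10) again, the empirical and population mean squares of $\hat m-m$ differ by
$$O_P(e_nr_n^2+r_nN^{-4}+N^{-8})=o_P(s/n).$$
In the three cases of the theorem, $G(\hat t)$ equals $o_P(1)$, $G(t_\kappa)+o_P(1)$ and $\log\kappa_n+\log\log\kappa_n+1+o_P(1)$, respectively. □
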